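# Mis-specified mixture models are generically parametric: Exact asymptotics for predictive recursion, maximum likelihood and Dirichlet process mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a nonparametric mixture model is mis-specified, the target of estimation is the mixing distribution $F$ that minimizes the Kullback-Leibler divergence. For exponential family mixands in any dimension $d$, we prove that $F$ is generically finitely supported and non-degenerate. For such truths we determine the large-sample behavior of three standard procedures.

For Predictive Recursion (PR), the excess divergence times the sum of the weights converges almost surely to an explicit constant, equal to $d/2$ when the atoms of $F$ are interior. This disproves a conjecture of Martin and Tokdar. With weights of order $n^{-1/2}$, one pass of PR estimates the atoms and, after averaging, their masses and the mixture density at the rate $n^{-1/2}$. The nonparametric maximum likelihood estimate eventually has the right number of atoms and is asymptotically Normal. The Dirichlet process mixture posterior satisfies a Bernstein-von Mises theorem, and its number of clusters has an explicit shifted Poisson limit.

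**AMS 2000 subject classifications:** Primary 62G20; secondary 62G05, 62G35, 62L20, 62F15.

**Keywords and phrases:** Almost supermartingale, Bernstein-von Mises theorem, Kullback-Leibler projection, mixture models, number of clusters.

## 1. Introduction

Mixture models are often fitted to data that do not come from any mixture of the assumed form, but their sharpest asymptotic theory assumes that the model is right. Let $X_1,\ldots,X_n$ be independent with density $m$ relative to a σ-finite measure $\nu$. The model is the set $\mathbb M$ of densities

$$m_\Phi(x)=\int_\Theta p(x|\theta)\,d\Phi(\theta),\qquad \Phi\in\mathbb F,\tag{1.1}$$

where $\mathbb F$ consists of all probability measures on a compact set $\Theta\subset\mathbb R^d$. If $m\notin\mathbb M$, likelihood-based methods aim at a minimizer $F$ of the Kullback-Leibler (KL) divergence $K(m,m_\Phi)$. A particularly fast method is the Predictive Recursion of Newton [22].

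**Algorithm PR.** Given a Lebesgue density $f_0$ on $\Theta$ and weights $w_n\in(0,1)$, set

$$f_n(\theta)=f_{n-1}(\theta)\Big\{1-w_n+w_n\frac{p(X_n|\theta)}{m_{n-1}(X_n)}\Big\},\qquad n\ge1,\tag{1.2}$$

where $F_n$ is the distribution with density $f_n$ and $m_n=m_{F_n}$.

Tokdar, Martin and Ghosh [29] proved consistency of PR, and Martin and Tokdar [19] (henceforth, MT) took up the mis-specified case. They measured error by the excess divergence and the Hellinger contrast,

$$K^*(\Phi)=\int m\log\frac{m_F}{m_\Phi}\,d\nu,\qquad \rho^2(m_\Phi,m_F)=\frac12\int\Big(\sqrt{\frac{m_\Phi}{m_F}}-1\Big)^2m\,d\nu.$$

Write $K_n^*=K^*(F_n)$ and $a_n=\sum_{i\le n}w_i$. For $w_n\asymp n^{-\gamma}$ with $\gamma\in(2/3,1]$, MT obtained $a_nK_n^*\to0$, and hence a contrast rate of nearly $n^{-1/6}$, provided that $F$ has a density. In their Remark 4.9 they expected this proviso to fail only for poor models, and conjectured that it could be dropped. Martin [18] obtained faster rates when the support is finite and known. Favaro and Fortini [7] still list the sharpness of the bound, and the need for $\gamma>2/3$, as open. For deterministic multiplicative updates, Chizat [4] proved an $O(n^{-1}\log n)$ bound that allows singular minimizers.

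Other estimates have also been studied under mis-specification. Patilea [23] bounds the contrast for maximum likelihood over convex models. Kleijn and van der Vaart [14] give a posterior rate within a logarithmic factor of $n^{-1/2}$ for Normal mixture densities. Guha, Ho and Nguyen [9] give posterior rates for the mixing distribution, which are logarithmic for Normal mixands and general $F$.

In this paper we show that a typical mis-specified problem is asymptotically a regular parametric one, and we find the limits. For exponential family mixands, $F$ never has a density when $m\notin\mathbb M$. We call $m$ *regular* if $F$ has finitely many atoms, say $k$, and its optimality conditions hold strictly. Section 3 shows that regular densities form an open set, which is dense for Normal mixands in every dimension. It also shows that almost every mis-specified density is regular if $d=1$, and that almost every density bounded above and below on a box is regular for any $d$. For regular $m$, Section 4 proves that

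$$a_nK_n^*\to\lambda\quad\text{a.s.},\qquad \gamma\in(1/2,1],\tag{1.3}$$

with an explicit $\lambda\in[d/2,d]$. So the conjecture of MT is generically false. The Hellinger contrast, however, is much smaller than their bound. For their weights its exact order is $a_n^{-1}$, the square of that bound, and for $\gamma=1/2$ the averaged estimate attains $n^{-1/2}$.

Section 5 treats the nonparametric maximum likelihood estimate (NPMLE) and the Dirichlet process mixture, which PR was designed to imitate. Both recover $F$ itself at the rate $n^{-1/2}$, with Normal limits. By comparison, the minimax rate for $F$ in well-specified Normal mixtures is logarithmic [5]. The posterior number of clusters converges in law to

$$k+\text{Poisson}\Big(\int_\Theta\log\frac1{U(\theta)}\,d\alpha(\theta)\Big),\qquad U(\theta)=1-\int\frac{p(x|\theta)}{m_F(x)}\,m(x)\,d\nu(x),\tag{1.4}$$

where $\alpha$ is the base measure. This complements the inconsistency theorem of Miller and Harrison [21]. It also contrasts with the divergence of the number of components that Cai, Campbell and Broderick [3] prove for finite mixture priors whose KL support contains $m$.

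The closest structural results are as follows. For $d=1$, discreteness of $F$ is classical in rate-distortion theory; see Rose [28]. Polyanskiy and Sellke [25] prove strict optimality conditions for the univariate Gaussian NPMLE of a generic sample. Jiang [12] shows that randomly reweighting a sample makes the Gaussian NPMLE sparse in any dimension, with a bound polylogarithmic in $n$, and Han, Shen and Wu [10] study sparsity of the ordinary NPMLE. Those results concern samples, whereas at the population level finiteness itself is in question. Parametric or nearly parametric behavior when $m$ is exactly a finite mixture is established in [31, 10, 1]. There $U\equiv0$, so the mechanism studied here is absent.

## 2. Martingale tools

We use two known results. Below, $\mathsf E_{n-1}$ denotes conditional expectation given the past. The first result is from [27].

**Theorem 2.1 (Robbins-Siegmund).** *Let $M_n,\xi_n,\zeta_n$ be non-negative and adapted, with $\mathsf E_{n-1}M_n\le M_{n-1}+\xi_{n-1}-\zeta_{n-1}$ and $\sum_n\xi_n<\infty$ a.s. Then, almost surely, $M_n$ has a finite limit and $\sum_n\zeta_n<\infty$.*

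The second is Proposition 4.2 of Benaïm [2], with fourth moments.

**Theorem 2.2.** *Let $\zeta_n$ be martingale differences with $\sup_n\mathsf E\zeta_n^4<\infty$, and suppose that $a_n\to\infty$ and $\sum_nw_n^3<\infty$. Then $\max\{|\sum_{s<i\le n}w_i\zeta_i|:a_n-a_s\le2\}\to0$ a.s. as $s\to\infty$.*

Splitting a long sum into blocks turns this conclusion into

$$\sup_{n>s}\ \frac{|\sum_{s<i\le n}w_i\zeta_i|}{1+a_n-a_s}\to0\quad\text{a.s. as } s\to\infty.\tag{2.1}$$

## 3. Kullback-Leibler projections

### 3.1. Preliminaries

Write $dP=m\,d\nu$, $p_\theta=p(\cdot|\theta)$, and $Qh=\int h\,dQ$ for any measure $Q$. The norm of $C^r(\Theta)$ is $\|\cdot\|_r$, and $c,C$ are positive constants that may change from line to line. Proofs of all lemmas are in the Appendix. Throughout the paper we assume:

**A1.** $p(x|\theta)=\exp\{\theta'x-A(\theta)\}$, $x\in\mathbb R^d$, and $\Theta$ is a product of compact intervals of positive length lying in the interior of the natural parameter space.

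**A2.** $Pe^{t|x|}<\infty$ for all $t$. Also, a finite sum $\sum_jQ_j(x)e^{\theta_j'x}$, with polynomials $Q_j$ and distinct $\theta_j$, vanishes $P$-a.e. only if every $Q_j$ is zero.

The moment condition covers bounded data and data with Normal or Poisson tails. The second part of A2 holds if $P$ has a Lebesgue density, or if $d=1$ and $P$ has infinite support.

By A1 there is a function $\Lambda(x)=Ce^{C|x|}\ge1$ such that every $\theta$-derivative of $p(x|\theta)$, of order $0$ to $d+4$, is at most $\Lambda(x)p(x|\vartheta)$ in absolute value for all $\theta,\vartheta\in\Theta$. In particular $\Lambda^{-1}\le m_\Phi/m_\Psi\le\Lambda$ on $\mathbb F$. All moments of $\Lambda$ under $P$ are finite.

By a KL minimizer we mean a maximizer $F$ of the weakly continuous map $\Phi\mapsto P\log m_\Phi$. One exists, and $m_F$ is $P$-a.e. unique by strict concavity. Put $D(\theta;\Phi)=P(p_\theta/m_\Phi)-1$, so that $U=-D(\cdot;F)$. The optimality conditions (Lindsay [17]; MT, Lemma 3.3) are

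$$U\ge0\ \text{ on }\Theta,\qquad U=0\ \text{ on the support of }F.\tag{3.1}$$

**Lemma 3.1.** *If $m\notin\mathbb M$, then $\{U=0\}$ is Lebesgue-null, and it is finite if $d=1$.*

So, for these mixands and Lebesgue dominating measure, the rate theorem of MT applies only to well-specified models.

Call a coordinate of $\theta\in\Theta$ *pinned* if it is an endpoint of its interval, and *free* otherwise.

**Definition 3.2.** The density $m$, or the law $P$, is *regular* if it has a KL minimizer $F=\sum_{j=1}^k\pi_j\delta_{\theta_j}$, with distinct $\theta_j$ and $\pi_j>0$, such that:

- **R1.** $U>0$ outside $\{\theta_1,\ldots,\theta_k\}$.
- **R2.** At each $\theta_j$, we have $\partial_lU(\theta_j)\ne0$ for every pinned coordinate $l$, and the Hessian $H_j$ of $U$ in the free coordinates is positive definite.

Conditions of this type appear in [25] and in sparse deconvolution [6]. By R1, (3.1) and A2, a regular $m$ has only one KL minimizer. If $\theta_j$ has $d_j$ free coordinates, define

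$$\lambda_j=d-d_j/2,\qquad\lambda=\sum_j\pi_j\lambda_j.\tag{3.2}$$

For the rest of this subsection, $m$ is regular. Partition $\Theta$ into the Voronoi cells $B_j$ of the $\theta_j$. Give $\theta\in B_j$ the coordinates $(y,z)$, where $y$ lists the components of $\theta-\theta_j$ that are free at $\theta_j$, and $z$ lists the absolute values of the others.

**Lemma 3.3.** *There is $\varepsilon_1>0$ such that any $\tilde U$ with $\|\tilde U-U\|_3\le\varepsilon\le\varepsilon_1$ has a unique minimizer $\tilde\theta_j$ over $B_j$. It has coordinates $(\tilde y_j,0)$ with $|\tilde y_j|\le C\varepsilon$. At this point $\nabla_y\tilde U=0$ and R2 holds for $\tilde U$. Moreover, uniformly in $\tilde U$,*

$$\tilde U(\theta)-\tilde U(\tilde\theta_j)\asymp|y-\tilde y_j|^2+|z|,\qquad\theta\in B_j.\tag{3.3}$$

The next lemma reduces a general $\Phi$ to finitely many affine functionals. Define vectors of length $k+\sum_jd_j$ by

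$$\eta(\Phi)=\Big(\{\Phi(B_j)-\pi_j\}_j,\ \Big\{\int_{B_j}y\,d\Phi\Big\}_j\Big),\qquad S=\frac1{m_F}\big(\{p_{\theta_j}\}_j,\ \{\nabla_yp_{\theta_j}\}_j\big).$$

The matrix $J=P(SS')$ is positive definite by A2. Let $\Delta(\Phi)=|\eta(\Phi)|+\Phi U$.

**Lemma 3.4.** *Uniformly in $\Phi\in\mathbb F$:*

(a) *$\rho(m_\Phi,m_F)\asymp\Delta(\Phi)$, $\ K^*(\Phi)-\Phi U\asymp\Delta(\Phi)^2$, and $\|m_\Phi-m_F\|_{L_1(\nu)}\le C\Delta(\Phi)$.*

(b) *$D(\theta;\Phi)=-U(\theta)-P(p_\theta S'/m_F)\,\eta(\Phi)+O(\Phi U+|\eta(\Phi)|^2)$ in $C^3(\Theta)$. In particular, $\|D(\cdot;\Phi)+U\|_3\le C\Delta(\Phi)$.*

The definitions above make sense for any law with exponential moments, including an empirical one.

**Lemma 3.5.** *Let $Q_n\to P$ weakly, with $\sup_nQ_ne^{t|x|}<\infty$ for all $t$. For large $n$, $Q_n$ is regular and has a unique KL minimizer. This minimizer has exactly $k$ atoms, with the same pinned coordinates as the $\theta_j$. Its atoms and masses converge to those of $F$, and its function $U$ converges in $C^3(\Theta)$ to that of $P$. Lemma 3.4(a) holds for $Q_n$ with the cells $B_j$ and with constants independent of $n$.*

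### 3.2. Main results

There is no Lebesgue measure on a space of densities, so we interpret "almost every" through random perturbations, in the spirit of prevalence [11]. Start from any $m$ satisfying A2. Take countably many bounded functions $\varphi_l$ whose span is dense in $L_2(P)$, and numbers $\sigma_l>0$ with $\sum_l\sigma_l\sup|\varphi_l|\le1/2$. For $\varepsilon\in(0,1]$, let the $\beta_l$ be independent and uniform on $[-\varepsilon\sigma_l,\varepsilon\sigma_l]$, and put

$$dP^\beta=\Big(1+\sum_l\beta_l\varphi_l\Big)dP.$$

Let $m^\beta$ be the normalized density of $P^\beta$, and $F^\beta$ a KL minimizer for it.

**Theorem 3.6.** (a) *If $d=1$ and $m\notin\mathbb M$, then $m^\beta$ is a.s. regular for every sufficiently small $\varepsilon$.*

(b) *Let $d\ge1$. Suppose $P$ is supported on a compact box $\mathcal X$, where it has a Lebesgue density $q$ bounded away from zero and infinity. Let $L_l$, $l\in\mathbb N_0^d$, be the orthonormal product Legendre polynomials on $\mathcal X$, and let $|l|=\max_il_i$. Take $\varphi_l=L_l/q$ and $\sigma_l=c_0e^{-\sqrt{|l|}}$ with $c_0$ small enough. Then, for every $\varepsilon\in(0,1]$, $m^\beta$ is a.s. regular, and*

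$$\mathsf E\,\#\operatorname{supp}F^\beta\le C\{\log(e/\varepsilon)\}^d.\tag{3.4}$$

The proof of (3.4) bounds the number of atoms by the Laplacian of a convex function. This is the degrees-of-freedom principle familiar from shape-restricted regression [20]; see [12] for the use of random perturbations with finite samples.

*Proof. Step 1: the support is finite.* In case (a), $\mathbb M$ is compact in $L_1(\nu)$, so $m^\beta\notin\mathbb M$ for small $\varepsilon$ and Lemma 3.1 applies.

In case (b), $P^\beta$ has Lebesgue density $q^\beta=q+\sum_l\beta_lL_l\in[q/2,3q/2]$. Extend (1.1) to finite signed measures, and let

$$v(\beta)=\sup_\Phi\{P^\beta\log m_\Phi-\Phi(\Theta)\},$$

where the supremum is over finite positive measures. The function $v$ is convex and continuous. The supremum is attained at $G=P^\beta(\mathcal X)F^\beta$, and (3.1) becomes

$$P^\beta(p_\theta/m_G)\le1,\quad\text{with equality on the support of }G.\tag{3.5}$$

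Let $1_l$ be the $l$th coordinate vector. For small $t$, put

$$\begin{aligned}R_l(t)&=v(\beta+t1_l)-v(\beta)-t\int L_l\log m_G\,dx\\&=\sup_\Phi\Big\{\int(q^\beta+tL_l)\log\frac{m_\Phi}{m_G}\,dx-\Phi(\Theta)+G(\Theta)\Big\}\ \ge0,\end{aligned}\tag{3.6}$$

and $v_l(\beta)=\liminf_{t\to0}t^{-2}\{R_l(t)+R_l(-t)\}$. We give one lower bound and two upper bounds for these second derivatives.

For bounded $h$ on $\Theta$, let $u=m_{hG}/m_G$. This function is bounded, and $P^\beta u=Gh$ by (3.5). Taking $\Phi=(1+th)G$ in (3.6) gives

$$v_l(\beta)\ge2\int L_lu\,dx-P^\beta u^2.$$

By uniqueness of Laplace transforms, the linear map $h\mapsto u$ is injective from $L_\infty(G)$ to $L_2(P^\beta)$. So if $G$ has at least $r$ support points, the range contains functions $u_1,\ldots,u_r$ that are orthonormal in $L_2(P^\beta)$. The choice $u=\sum_i(\int L_lu_i\,dx)u_i$ gives $v_l\ge\sum_i(\int L_lu_i\,dx)^2$. Summing over $l$ by Parseval's identity, we get $\sum_lv_l\ge r/\sup q^\beta$. Hence

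$$\#\operatorname{supp}F^\beta\le C\sum_lv_l(\beta).\tag{3.7}$$

Next, (3.5) gives $\Phi(\Theta)-G(\Theta)\ge\int q^\beta(m_\Phi/m_G-1)\,dx$. Insert this in (3.6) and maximize the integrand pointwise over the value of $m_\Phi/m_G$. The maximum is at $1+tL_l/q^\beta$, and it yields $R_l(t)\le t^2\int L_l^2/q^\beta\,dx$. Thus $v_l\le C$.

Finally, for complex $x$ with $\max_\theta|\theta'\operatorname{Im}x|\le\pi/3$, we have $\operatorname{Re}m_G(x)\ge m_G(\operatorname{Re}x)/2$. So $\log m_G$ is holomorphic and bounded on a fixed complex neighborhood of $\mathcal X$, uniformly in $\beta$. Bernstein's theorem on polynomial approximation, applied in a coordinate where $l_i=|l|$, gives

$$\Big|\int L_l\log m_G\,dx\Big|\le Ce^{-c|l|}.$$

By (3.6), this integral is a subgradient of $v$ as a function of $\beta_l$. The almost-everywhere second derivative of a convex function integrates to at most the increase of its slope. Averaging over $\beta_l$ therefore gives $\mathsf Ev_l\le Ce^{-c|l|}/(\varepsilon\sigma_l)$. With (3.7),

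$$\mathsf E\,\#\operatorname{supp}F^\beta\le C\sum_l\min\{1,\ \varepsilon^{-1}e^{-c|l|+\sqrt{|l|}}\}\le C\{\log(e/\varepsilon)\}^d.$$

*Step 2: finite support implies regularity, almost surely.* In either case, let $G=\sum_{j\le k}b_j\delta_{\theta_j}$ be $F^\beta$ scaled to have the total mass of $P^\beta$, so that $U=1-P^\beta(p_\theta/m_G)$. The masses and free coordinates satisfy

$$U(\theta_j)=0,\qquad\nabla_yU(\theta_j)=0,\qquad j\le k.$$

This system has as many equations as unknowns. If $m^\beta$ is not regular, one of the following can be added to it:

1. the equations $U(\theta_0)=0$ and $\nabla_yU(\theta_0)=0$ at a further point $\theta_0$, whose free coordinates are new unknowns;
2. the equation $\partial_lU(\theta_j)=0$ for a pinned coordinate $l$;
3. the equations $H_j\omega=0$, where one specified component of $\omega\in\mathbb R^{d_j}$ equals 1 and the others are new unknowns.

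Allowing for all $k$ and all choices of pinned coordinates, there are countably many such systems. Each has the form $P^\beta\chi_\tau=\text{constant}$, where the unknown $\tau$ ranges over an open subset of some $\mathbb R^r$, and $\chi_\tau(x)\in\mathbb R^{r+1}$. The left side is smooth in $\tau$ and affine in $\beta$.

Each component of $\chi_\tau$ is a polynomial times $p_{\theta_j}/m_G$. For a given $j$, the leading terms of these polynomials are $1$, distinct coordinates $x_l$, and in case 3 the products $x_l(\omega'x)$ for free $l$. They are linearly independent, so by A2 the components of $\chi_\tau$ are linearly independent in $L_2(P)$. Hence the vectors $P(\varphi_l\chi_\tau)$ span $\mathbb R^{r+1}$.

Enumerate the indices $l$. At every solution there is then an $N$ such that the derivative of the system in $(\beta_1,\ldots,\beta_N)$ has rank $r+1$. Fix $N$ and the remaining $\beta_l$. By the implicit function theorem, the solutions $(\tau,\beta_1,\ldots,\beta_N)$ with this rank property form a smooth manifold of dimension $N-1$. Its projection to $\mathbb R^N$ is Lebesgue-null. The corresponding set of sequences $\beta$ is σ-compact, so it has probability zero by Fubini's theorem. A countable union over $N$ and over the systems completes the proof. □

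**Corollary 3.7.** *Give the mis-specified densities satisfying A2 the topology defined by the distances $\int e^{t|x|}|m-\tilde m|\,d\nu$, $t>0$. The regular densities form an open set. It is dense if $d=1$, or if $\nu$ is equivalent to Lebesgue measure on a product of intervals.*

*Proof.* Openness follows from Lemma 3.5. For density when $d=1$, let $\varepsilon\to0$ in Theorem 3.6(a). In the other case, first approximate $P$ by a law as in Theorem 3.6(b), and then let $\varepsilon\to0$. □

**Example 3.8.** Take $\mathrm N(\theta,I_d)$ mixands, with $0$ in the interior of $\Theta$, and let $P=\mathrm N(0,\sigma^2I_d)$ with $0<\sigma<1$. Then $F=\delta_0$ and $U(\theta)=1-\exp\{-(1-\sigma^2)|\theta|^2/2\}$. So $P$ is regular, with $k=1$ and $\lambda=d/2$, however close $\sigma$ is to 1.

**Remark 3.9.** The exceptional set cannot be removed. Take Normal mixands with $d\ge2$, and let $P$ be uniform on a large ball inside $\Theta$. Then $F$ is invariant under rotations about the center and is not a point mass, so its support is infinite; compare [25, Section 4].

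## 4. Rate of convergence of PR

### 4.1. Preliminaries

In this section $m$ is regular, and we add two conditions:

**A3.** $w_n$ is non-increasing, and $w_n\asymp n^{-\gamma}$ for some $\gamma\in[1/2,1]$.

**A4.** $f_0$ is positive and belongs to $C^3(\Theta)$.

Under A3, $w_n\le C/a_n$, and $\sum_nw_na_n^{-s}<\infty$ for every $s>1$. We consider only $n$ with $a_{n-1}\ge1$.

The analysis rests on the behavior of $U_n=-a_n^{-1}\log f_n$.

**Lemma 4.1.** *$\|U_n-U\|_3\to0$ a.s.*

Thus $f_n=e^{-a_nU_n}$ can be studied by Laplace's method. When $\|U_n-U\|_3\le\varepsilon_1$, let $\theta_{nj}$ be the maximizer of $f_n$ over $B_j$, with coordinates $(y_{nj},0)$. Define

$$y_n=(y_{nj})_j,\qquad e_n=|y_n|+a_n^{-1},\qquad b_n=(F_n(B_j)-\pi_j)_j,\qquad F_{nj}=F_n(\cdot\,|B_j).$$

Let $\Pi$ be the block diagonal matrix with blocks $\pi_jI_{d_j}$.

**Lemma 4.2.** *If $\|U_n-U\|_3\le\varepsilon_1$, then $|F_{nj}h-h(\theta_{nj})|\le C\|h\|_2/a_n$ for all $h\in C^2(\Theta)$. Consequently,*

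$$F_{nj}U\le C(|y_n|^2+a_n^{-1}),\qquad\eta(F_n)=(b_n,\Pi y_n)+O(|b_n||y_n|+a_n^{-1}),\tag{4.1}$$

*and $\Delta(F_n)\le C(|b_n|+e_n)$.*

The divergence $K(F,F_n)$ used by MT is infinite here. We replace it by the divergence between cell masses,

$$\ell_n=\big(\log\{F_n(B_j)/\pi_j\}\big)_j,\qquad W_n=-\sum_j\pi_j\ell_{nj}\ge0.$$

Note that $|b_n|^2\asymp\min(W_n,1)$, and that $|\ell_n|\le C$ when $W_n\le1$. For $\varepsilon\le\varepsilon_1$, let $\mathcal G_n(\varepsilon)$ be the event that $\|U_n-U\|_3\le\varepsilon$ and $W_n\le1$.

**Lemma 4.3.** *$W_n\to0$ a.s. Moreover, for each integer $r\ge1$, on $\mathcal G_{n-1}(\varepsilon_1)$,*

$$\mathsf E_{n-1}W_n^r\le(1-c_rw_n)W_{n-1}^r+C_rw_n(e_{n-1}^{2r}+w_n^r).\tag{4.2}$$

To follow the locations we use $g_n=(\nabla_y\log f_n(\theta_j))_j$. Since $\nabla_yU_n(\theta_{nj})=0$, on $\mathcal G_n(\varepsilon)$ we have

$$g_{nj}=a_n\{H_j+O(\varepsilon)\}y_{nj}.\tag{4.3}$$

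**Lemma 4.4.** *The increments of $(\ell_n,g_n)$ are bounded by $Cw_n\Lambda(X_n)^C$. On $\mathcal G_{n-1}(\varepsilon_1)$,*

$$\frac1{w_n}\mathsf E_{n-1}\begin{pmatrix}\ell_n-\ell_{n-1}\\g_n-g_{n-1}\end{pmatrix}=-J\begin{pmatrix}b_{n-1}\\\Pi y_{n-1}\end{pmatrix}+O(W_{n-1}+|y_{n-1}|^2+a_n^{-1}).\tag{4.4}$$

### 4.2. Main results

Let $\bar F_n=n^{-1}\sum_{i=0}^{n-1}F_i$, which can be updated along with (1.2).

**Theorem 4.5.** *Assume A1–A4 and let $m$ be regular.*

(a) *$|\theta_{nj}-\theta_j|=O_P(a_n^{-1})$ for every $j$.*

(b) *$\rho(m_n,m_F)$ and $\|m_n-m_F\|_{L_1(\nu)}$ are $O_P(w_n^{1/2}+a_n^{-1})$.*

(c) *If $\gamma<1$, then $\rho(m_{\bar F_n},m_F)$, $\|m_{\bar F_n}-m_F\|_{L_1(\nu)}$ and $|\bar F_n(B_j)-\pi_j|$ are $O_P(a_n^{-1})$.*

*For $\gamma=1/2$, the rates in* (a) *and* (c) *are $n^{-1/2}$.*

By (4.3) and (4.4), the masses move with step size $w_n$, while the locations move with step size $w_n/a_n$. We eliminate the fast variable, as in linear two-time-scale stochastic approximation [16]. Part (c) uses the summation by parts of Polyak and Juditsky [24].

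*Proof.* We will choose $\varepsilon$ small and then $n_0$ large. Let $T$ be the first $n\ge n_0$ at which $\mathcal G_n(\varepsilon)$ fails. By Lemmas 4.1 and 4.3, $\Pr(T=\infty)\to1$ as $n_0\to\infty$. So it suffices to prove the bounds on $\{T=\infty\}$.

Partition $J$ into blocks as in (4.4). The Schur complement $\tilde J=J_{22}-J_{21}J_{11}^{-1}J_{12}$ and the block diagonal matrix $\Omega=\operatorname{diag}(\pi_jH_j^{-1})$ are positive definite. Put

$$\tilde g_n=g_n-J_{21}J_{11}^{-1}\ell_n,\qquad Z_n=\tilde g_n'\Omega\tilde g_n,$$

with $Z_n=0$ if there are no free coordinates. On $\mathcal G_n(\varepsilon)$ the vector $\ell_n$ is bounded, so (4.3) gives

$$\Pi y_n=a_n^{-1}\{\Omega+O(\varepsilon)\}\tilde g_n+O(a_n^{-1}),\qquad e_n^2\le C(1+Z_n)/a_n^2.\tag{4.5}$$

Let $n_0<n\le T$. The term linear in $b_{n-1}$ cancels from the drift of $\tilde g_n$. Using (4.4), (4.5) and $|y_{n-1}|^2\le C\varepsilon|y_{n-1}|$, we get

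$$\mathsf E_{n-1}(\tilde g_n-\tilde g_{n-1})=-\frac{w_n}{a_{n-1}}\big\{\tilde J\Omega\tilde g_{n-1}+O(\varepsilon|\tilde g_{n-1}|+1+a_nW_{n-1})\big\}.$$

The conditional second moment of the increment is at most $Cw_n^2\le Cw_n/a_n$. Since $\Omega\tilde J\Omega$ is positive definite, Young's inequality gives, for small $\varepsilon$,

$$\mathsf E_{n-1}Z_n\le Z_{n-1}-c\frac{w_n}{a_n}Z_{n-1}+C\frac{w_n}{a_n}+Cw_na_nW_{n-1}^2.\tag{4.6}$$

Next apply (4.2) with $r=2$. We have $e_{n-1}^4+w_n^2\le C(1+\varepsilon^2Z_{n-1})/a_n^2$, and $a_n(1-c_2w_n)\le a_{n-1}-c_2w_na_n/2$ for large $n$. Hence

$$\mathsf E_{n-1}(a_nW_n^2)\le a_{n-1}W_{n-1}^2-cw_na_nW_{n-1}^2+C\frac{w_n}{a_n}(1+\varepsilon^2Z_{n-1}).\tag{4.7}$$

The constants in (4.6) and (4.7) do not depend on $\varepsilon$. Let $M_n=Z_n+\kappa a_nW_n^2$. Choosing first $\kappa$ large and then $\varepsilon$ small, we obtain

$$\mathsf E_{n-1}M_n\le(1-cw_n/a_n)M_{n-1}+Cw_n/a_n,\qquad n_0<n\le T.\tag{4.8}$$

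Since $M_{n_0}$ is bounded on $\{T>n_0\}$, induction gives $\sup_n\mathsf E(M_n;T>n)<\infty$. By (4.5),

$$\mathsf E(e_n^2;T>n)=O(a_n^{-2}),\tag{4.9}$$

which proves (a).

Let $s_n=n^{-\gamma}+a_n^{-2}$ if $\gamma<1$, and $s_n=a_n^{-2}$ if $\gamma=1$. In both cases $s_n\asymp w_n+a_n^{-2}$ and $s_{n-1}/s_n=1+o(w_n)$. Insert (4.9) in (4.2) with $r=1$. Another induction gives

$$\mathsf E(W_n;T>n)=O(s_n).\tag{4.10}$$

Part (b) now follows from Lemmas 4.2 and 3.4(a).

For (c), sum the first block of (4.4). On $\{T=\infty\}$, with sums over $n_0<i\le n$,

$$J_{11}\sum_ib_{i-1}=-\sum_i\frac{\ell_i-\ell_{i-1}}{w_i}+\sum_i\xi_i+O\Big(\sum_i(e_{i-1}+W_{i-1})\Big),$$

where the $\xi_i$ are martingale differences with bounded variance. The first sum on the right is $O(1/w_n)$ by summation by parts, because $\ell_i$ is bounded and $w_i$ is monotone. The second is $O_P(\sqrt n)$. The third is $O_P(\sum_ia_i^{-1})$ by (4.9) and (4.10).

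For $1/2\le\gamma<1$, all three bounds are $O(n/a_n)$. The maps $\Phi\mapsto\eta(\Phi)$ and $\Phi\mapsto\Phi U$ are affine, so (4.1) and (4.9) give $\Delta(\bar F_n)=O_P(a_n^{-1})$. Lemma 3.4(a) completes the proof. □

The next theorem gives the exact limits. Let $d_W$ be the Wasserstein distance of order one, and let $N_j\sim\mathrm N(0,H_j^{-1})$, with $N_j=0$ if $d_j=0$.

**Theorem 4.6.** *Assume A1–A4 and let $m$ be regular. The following hold almost surely.*

(a) *Under $F_{nj}$, the law of $(\sqrt{a_n}\,y,\ a_nz)$ converges in total variation to the product of $\mathrm N(0,H_j^{-1})$ and Exponential laws with rates $|\partial_lU(\theta_j)|$. Also, $a_nF_nU\to\lambda$ and $\liminf_na_n\rho(m_n,m_F)>0$.*

(b) *If $\gamma>1/2$, then*

$$a_nK_n^*\to\lambda,\qquad\sqrt{a_n}\,d_W(F_n,F)\to\sum_j\pi_j\mathsf E|N_j|.$$

*Proof.* Keep the notation of the previous proof. By (4.8), the sequence $a_n^{-1/2}M_n1\{T>n\}$ satisfies the hypothesis of Theorem 2.1, with the summable perturbations $Cw_na_n^{-3/2}$. It is therefore bounded a.s. Letting $n_0\to\infty$ and using (4.5), we find

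$$e_n^2=O(a_n^{-3/2})\quad\text{a.s.}\tag{4.11}$$

In particular $\sqrt{a_n}\,y_n\to0$.

In the variables $v=\sqrt{a_n}\,y$ and $\zeta=a_nz$, both $a_n\{U_n(\theta)-U_n(\theta_{nj})\}$ and $a_nU(\theta)$ converge pointwise to

$$\tfrac12v'H_jv+\sum_l|\partial_lU(\theta_j)|\zeta_l.$$

By (3.3), the first is at least $c(|v|^2+|\zeta|)-C$ and the second is at most $C(|v|^2+|\zeta|)$. Dominated convergence gives the limit law, and also $a_nF_{nj}U\to d_j/2+(d-d_j)=\lambda_j$. Since $b_n\to0$ and $\rho(m_n,m_F)\ge cF_nU$, part (a) follows.

For (b), multiply (4.2) by $a_n^r$. For $n_0$ large and $n_0<n\le T$,

$$\mathsf E_{n-1}(a_nW_n)^r\le(1-cw_n)(a_{n-1}W_{n-1})^r+Cw_n\{(a_ne_{n-1}^2)^r+(a_nw_n)^r\}.$$

If $r$ is large, the last term is a.s. summable, by (4.11) and because $\gamma>1/2$. Apply Theorem 2.1 to $(a_nW_n)^r1\{T>n\}$. On $\{T=\infty\}$, the sequence $a_nW_n$ converges and $\sum_nw_n(a_{n-1}W_{n-1})^r<\infty$, so its limit is zero.

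Hence $a_n\Delta(F_n)^2\to0$ a.s., and Lemma 3.4(a) gives $a_nK_n^*=a_nF_nU+o(1)\to\lambda$. Finally, since the $B_j$ are Voronoi cells,

$$d_W(F_n,F)=\sum_j\int_{B_j}|\theta-\theta_j|\,dF_n+O(|b_n|).$$

The second limit follows from the same dominated convergence argument. □

**Remark 4.7.** For $\gamma>2/3$ our assumptions imply conditions A1–A4 of MT, so every regular $m$ is a counterexample to their conjecture. For $\gamma\ge2/3$, Theorems 4.5(b) and 4.6(a) show that $a_n^{-1}$ is the exact order of the Hellinger contrast. The inequality $2\rho^2\le K^*$ loses a square root because $K_n^*$ is dominated by the linear term $F_nU$.

**Remark 4.8.** Neither $k$ nor the cells $B_j$ need to be known. We have $f_n(\theta_{nj})\to\infty$, and the proof of Lemma 3.3 shows that $\{f_n\ge1\}$ eventually has exactly $k$ connected components, with modes $\theta_{nj}$. Let $\hat B_j$ be the Voronoi cells of these modes. Outside fixed neighborhoods of the atoms, $F_i$ has mass $O(e^{-ca_i})$. So for $\gamma=1/2$ we have $\bar F_n(\hat B_j)=\bar F_n(B_j)+O(n^{-1})$. The one-pass estimate $\sum_j\bar F_n(\hat B_j)\delta_{\theta_{nj}}$ is therefore within $O_P(n^{-1/2})$ of $F$ in $d_W$.

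## 5. Maximum likelihood and Dirichlet process mixtures

We continue to assume that $m$ is regular. For a distribution with one atom in each $B_j$, let $\tau$ list the first $k-1$ masses and the $y$-coordinates of the atoms. Let $m_\tau$ be the corresponding mixture with all $z$-coordinates equal to zero, and let $\tau_0$ correspond to $F$. At $\tau_0$, define

$$\mathcal I=P\{(\nabla\log m_\tau)(\nabla\log m_\tau)'\},\qquad V=-\nabla^2P\log m_\tau.$$

The matrix $\mathcal I$ is positive definite by A2. Differentiating the identity $P(m_\Phi/m_F)=1-\Phi U$ twice in $\tau$ gives

$$V=\mathcal I+\operatorname{diag}(0,\pi_1H_1,\ldots,\pi_kH_k).\tag{5.1}$$

**Theorem 5.1.** *Assume A1–A2 and let $m$ be regular. Almost surely, for all large $n$, the NPMLE $\hat F_n$ over $\mathbb F$ is unique and has exactly $k$ atoms, one in each $B_j$, all with $z=0$. Its parameter satisfies $\sqrt n(\hat\tau_n-\tau_0)\to\mathrm N(0,V^{-1}\mathcal IV^{-1})$ in law.*

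*Proof.* The empirical laws $P_n$ a.s. satisfy the hypotheses of Lemma 3.5. This gives the first statement, and $\hat\tau_n\to\tau_0$. So $\hat\tau_n$ is a consistent solution of $P_n\nabla\log m_\tau=0$. Near $\tau_0$, the derivatives of $\log m_\tau$ of orders one to three are bounded by $C\Lambda^C$, and $V$ is nonsingular. The usual Taylor expansion, as in White [30], gives the limit. □

Now let $\Phi$ have the Dirichlet process prior $\mathcal D_\alpha$, where $\alpha$ has a positive continuous Lebesgue density $\alpha'$ on $\Theta$ and total mass $\bar\alpha$. In the Bayesian model, latent parameters are drawn independently from $\Phi$, and each $X_i$ is drawn from the corresponding mixand. The *clusters* are the distinct latent values.

We use the following consequence of the gamma process representation of $\mathcal D_\alpha$ [8, 13]. Let $g\ge0$ be bounded, with $\log g$ integrable under $\alpha$. Then

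$$\int_0^\infty\!\!\int t^{\bar\alpha-1}e^{-t\Psi g}\,\mathcal D_\alpha(d\Psi)\,dt=\Gamma(\bar\alpha)\exp\Big(-\int\log g\,d\alpha\Big).\tag{5.2}$$

When the integrand is normalized to a probability law for $(t,\Psi)$, the masses and locations of the atoms of $t\Psi$ form a Poisson process with intensity $s^{-1}e^{-sg(\theta)}\,ds\,d\alpha(\theta)$. Denote this law of $t\Psi$ by $\mathcal L_g$.

Let $E$ be the set of $\Phi$ such that, for every $j$, $\Phi(B_j)<4\pi_j/3$ and $B_j$ contains an atom of mass greater than $2\pi_j/3$. These $k$ atoms are then unique. For $\Phi\in E$, write

$$\Phi=(1-t/n)\sum_{j=1}^k\omega_j\delta_{\vartheta_j}+(t/n)\Psi,\tag{5.3}$$

where the $\vartheta_j$ are these atoms, $\sum_j\omega_j=1$, and $\Psi$ is the normalized remainder. Let $(\tau,z)$ be the coordinates of $\sum_j\omega_j\delta_{\vartheta_j}$.

**Theorem 5.2.** *Assume A1–A2 and let $m$ be regular. For almost every data sequence, the following hold.*

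(a) *The posterior probability of $E$ tends to one. The posterior law of $(\sqrt n(\tau-\hat\tau_n),\ nz,\ t\Psi)$ converges in total variation to the product of $\mathrm N(0,V^{-1})$, Exponential laws with rates $\pi_j|\partial_lU(\theta_j)|$, and $\mathcal L_U$.*

(b) *The posterior law of the number of clusters converges in total variation to* (1.4).

Fix a data sequence for which Lemma 3.5 applies to $P_n$, and mark the quantities belonging to $P_n$ with a hat. Let $R_n(\Phi)=\prod_{i\le n}m_\Phi(X_i)/m_{\hat F_n}(X_i)$. Lemma 3.4(a), applied to $P_n$, gives

$$R_n(\Phi)\le\exp\Big[-n\Phi\hat U-cn\sum_j\{\Phi(B_j)-\hat\pi_j\}^2\Big].\tag{5.4}$$

Put $\epsilon_n=n^{-\bar\alpha-(k-1)/2-\sum_j\lambda_j}$. The next lemma shows that the posterior does not split an atom of $F$ into several sizeable pieces.

**Lemma 5.3.** *$\int_{E^c}R_n\,d\mathcal D_\alpha=o(\epsilon_n)$.*

*Proof of Theorem 5.2.* We first express the prior on $E$. On $B_1\times\cdots\times B_k$, the joint law of $k$ draws from $\Phi$ is $\Gamma(\bar\alpha)\Gamma(\bar\alpha+k)^{-1}\prod_jd\alpha(\vartheta_j)$. Given the draws, $\Phi=\sum_jq_j\delta_{\vartheta_j}+s\Psi$, where $(q,s)$ is Dirichlet$(1,\ldots,1,\bar\alpha)$ and $\Psi\sim\mathcal D_\alpha$ is independent of it [8]. Given $\Phi$, specified atoms are drawn with probability $\prod_jq_j$. Dividing by this probability, we see that the prior on $E$ is

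$$s^{\bar\alpha-1}\prod_j\frac{\alpha'(\vartheta_j)}{q_j}\,d\vartheta\,dq\,\mathcal D_\alpha(d\Psi),\qquad s=1-\sum_jq_j.$$

Change variables to $h=\sqrt n(\tau-\hat\tau_n)$, $\zeta=nz$ and $t=ns$. With respect to $dh\,d\zeta\,t^{\bar\alpha-1}dt\,\mathcal D_\alpha(d\Psi)$, the measure $\epsilon_n^{-1}1_ER_n\,d\mathcal D_\alpha$ has density

$$\phi_n=1_E\,R_n(\Phi)(1-t/n)^{k-1}\prod_j\frac{\alpha'(\vartheta_j)}{q_j},$$

where $1_E$ now indicates that the variables represent an element of $E$ through (5.3).

Fix $(h,\zeta,t,\Psi)$, and let $u=m_\Phi/m_{\hat F_n}-1$. Then $u=n^{-1/2}h'\nabla\log m_{\hat\tau_n}+O(\Lambda/n)$, and

$$-\log R_n(\Phi)=n\Phi\hat U+nP_n\{u-\log(1+u)\}.$$

The second term tends to $h'\mathcal Ih/2$. For the first, expand $\hat U$ at its zeros and use $\hat U\to U$ in $C^3(\Theta)$. By (5.1), $\phi_n$ converges pointwise to a positive multiple of

$$\exp\Big\{-\tfrac12h'Vh-\sum_{j,l}\pi_j|\partial_lU(\theta_j)|\zeta_{jl}-t\Psi U\Big\}.\tag{5.5}$$

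We now dominate $\phi_n$. On $E$ we have $q_j>2\pi_j/3$ and $t<n/3$. For $j<k$,

$$\sqrt n\{\Phi(B_j)-\hat\pi_j\}=(1-t/n)h_j+tn^{-1/2}\{\Psi(B_j)-\hat\pi_j\}.$$

So (5.4) and (3.3) give

$$\phi_n\le C\exp\{-c|h+o_n(t,\Psi)|^2-c|\zeta|-t\Psi\hat U\},$$

where the shift $o_n(t,\Psi)$ tends to zero pointwise. By (5.2), the integral of this bound is a constant times $\exp(-\int\log\hat U\,d\alpha)$. By (3.3) and $\hat U\le1$, the functions $\log\hat U$ are uniformly integrable. Hence the integrals of the bounds converge to the integral of their pointwise limit.

Pratt's form of dominated convergence [26] now shows that $\phi_n$ converges in $L_1$. Together with Lemma 5.3 and the product form of (5.5), this proves (a).

For (b), given $\Phi$ and the data, the latent parameters are independent, with laws $p(X_i|\theta)\,d\Phi(\theta)/m_\Phi(X_i)$. Again fix $(h,\zeta,t,\Psi)$. With probability tending to one, each $\vartheta_j$ is used.

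The $i$th latent parameter comes from the remainder in (5.3) with probability at most $t\Lambda(X_i)/n$, and the squares of these probabilities sum to $O(n^{-1})$. By Le Cam's Poisson approximation, the point process of these latent values is within $O(n^{-1})$ in total variation of a Poisson process with mean measure $P_n(p_\theta/m_\Phi)\,t\,d\Psi(\theta)$. Here $P_n(p_\theta/m_\Phi)\to1-U(\theta)$ uniformly in $\theta$.

By (a) and bounded convergence, we may average over $t\Psi\sim\mathcal L_U$. In the limit, an atom of mass $s$ at $\theta$ is used with probability $1-e^{-s\{1-U(\theta)\}}$, independently of the other atoms. By Poisson thinning, the number used is Poisson with mean

$$\int_\Theta\int_0^\infty\frac{e^{-sU(\theta)}-e^{-s}}{s}\,ds\,d\alpha(\theta)=\int_\Theta\log\frac1{U}\,d\alpha.\qquad\square$$

**Remark 5.4.** Theorems 5.1 and 5.2(a) imply that the posterior contracts at the rate $n^{-1/2}$, with no logarithmic factor, in $d_W(\Phi,F)$, in $\rho$ and in $L_1(\nu)$. In a general mis-specified parametric model, credible sets can undercover [15]. Here (5.1) gives $V^{-1}\mathcal IV^{-1}\preceq V^{-1}$. So the usual credible ellipsoids for $\tau_0$ have asymptotic coverage at least equal to their nominal level.

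## 6. Discussion

Under generic mis-specification, one function governs all three procedures. The zeros of $U$ are the atoms of the target, and its curvature prevents those atoms from spreading or splitting. The PR density is $\exp\{-a_n(U+o(1))\}$, so each free coordinate contributes $1/(2a_n)$ to the excess divergence and each pinned coordinate contributes $1/a_n$. In the posterior, the mass off the $k$ main atoms is asymptotically a gamma process divided by $nU$.

These results call for care in interpreting a fitted mixture. Stable and precisely estimated components need not reflect subpopulations, since they are the typical outcome of a wrong model. By (3.4), even a very small random perturbation of the truth leaves few atoms on average.

Our limits are pointwise in $m$, and they do not describe the transition as $m$ approaches $\mathbb M$. For unbounded data with $d\ge2$, we have proved genericity only in the topological sense of Corollary 3.7. The limit laws for irregular $m$, such as the example in Remark 3.9, remain open.

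## Appendix A: Proofs

*Proof of Lemma 3.1.* This is the analyticity argument used in rate-distortion theory [28]. The function $U$ is real analytic on a connected neighborhood of $\Theta$, so it suffices to exclude $U\equiv0$. In that case,

$$\int e^{\theta'x}\frac m{m_F}\,d\nu=e^{A(\theta)}=\int e^{\theta'x}\,d\nu$$

on an open set. Uniqueness of Laplace transforms gives $m=m_F$ $\nu$-a.e., a contradiction. □

*Proof of Lemma 3.3.* By (3.1) and R2, there are disjoint compact boxes in the $B_j$, each a neighborhood of $\theta_j$ in $\Theta$, on which $\partial U/\partial z_l\ge2c$ and $\nabla_y^2U\succeq2cI$. By R1, $U$ is bounded away from zero outside these boxes.

For small $\varepsilon_1$, the same statements hold for $\tilde U$ with $c$ in place of $2c$, while $\tilde U(\theta_j)\le\varepsilon$. So the minimum over $B_j$ lies on the face $z=0$ of the box. On that face $\tilde U$ is strongly convex, and its gradient at $y=0$ is $O(\varepsilon)$. This gives the assertions about $\tilde\theta_j$.

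Inside the box, (3.3) follows by moving first from $(y,z)$ to $(y,0)$ and then to $(\tilde y_j,0)$. The function $\tilde U$ decreases along this path, so its sublevel sets in the box are connected. Outside the box, both sides of (3.3) are of order one. □

*Proof of Lemma 3.4.* Let $u=m_\Phi/m_F-1$. Expand $p_\theta$ at $\theta_j$ for $\theta\in B_j$, and use $|y|^2+|z|\le CU(\theta)$. This gives

$$u=\eta(\Phi)'S+O(\Lambda\cdot\Phi U),\qquad|u|\le C\Lambda\,\Delta(\Phi).\tag{A.1}$$

The same expansion in $L_1(\nu)$, where the derivatives of $p_\theta$ are bounded by A1, gives the $L_1(\nu)$ bound.

Since $Pu=-\Phi U$, we have $P|u|\ge\Phi U$. By (A.1) and the linear independence of the components of $S$, also $P|u|\ge c|\eta(\Phi)|-C\Phi U$. Hence $P|u|\ge c\Delta(\Phi)$.

The quantities $2\rho^2$ and $K^*(\Phi)-\Phi U$ are the $P$-means of $(\sqrt{1+u}-1)^2$ and $u-\log(1+u)$. Each of these functions lies between $cu^2/\Lambda^2$ and $C\Lambda^2u^2$. So (a) follows from (A.1) and the inequality $(P|u|)^2\le P\Lambda^2\cdot P(u^2/\Lambda^2)$.

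For (b), write

$$D(\theta;\Phi)+U(\theta)=-P\Big\{\frac{p_\theta}{m_F}\Big(u-\frac{u^2}{1+u}\Big)\Big\},$$

differentiate under the integral, and apply (A.1). □

*Proof of Lemma 3.5.* Consider any function of $(x,\theta,\Phi)$ that is jointly continuous and bounded by $C\Lambda(x)^C$. Its $Q_n$-integral converges to its $P$-integral, uniformly on the compact set $\Theta\times\mathbb F$. Since $F$ is unique, any KL minimizers $F^n$ for $Q_n$ converge weakly to $F$. The corresponding functions $U^n$ therefore converge to $U$ in $C^3(\Theta)$.

By Lemma 3.3, the non-negative function $U^n$ eventually has at most one zero in each $B_j$. Also $F^n(B_j)\to\pi_j>0$, so by (3.1) each cell contains exactly one zero, and it is an atom of $F^n$. Lemma 3.3 now gives regularity, the statement on pinned coordinates, and convergence of the atoms.

The matrices $J$ for $Q_n$ converge to $J$, so they are eventually nonsingular. Hence the masses are determined by the $Q_n$-a.e. unique optimal mixture, and $F^n$ is unique. Finally, the constants in Lemma 3.4(a) depend only on the mixands, on moments of $\Lambda$, on (3.3), and on $\min_{|\eta|=1}P|\eta'S|$. All of these are controlled uniformly in large $n$. □

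*Proof of Lemma 4.1.* Let $Y_i(\theta)=p(X_i|\theta)/m_{i-1}(X_i)-1$ and $D_{i-1}=D(\cdot;F_{i-1})=\mathsf E_{i-1}Y_i$. Since $1+w_iY_i\ge1/\Lambda(X_i)$,

$$\log f_i-\log f_{i-1}=w_iY_i+O(w_i^2\Lambda(X_i)^C)\quad\text{in }C^3(\Theta).\tag{A.2}$$

The differences $Y_i-D_{i-1}$ have bounded second moments in the Sobolev space $H^{d+4}(\Theta)$, a Hilbert space that embeds in $C^3(\Theta)$. Since $\sum_i(w_i/a_i)^2<\infty$, the martingale $\sum_i(w_i/a_i)(Y_i-D_{i-1})$ converges a.s. Also $\sum_i(w_i^2/a_i)\Lambda(X_i)^C<\infty$ a.s. By Kronecker's lemma,

$$-U_n=a_n^{-1}\sum_{i\le n}w_iD_{i-1}+o(1)\quad\text{in }C^3(\Theta),\ \text{a.s.}\tag{A.3}$$

In particular, the $U_n$ are uniformly Lipschitz. As $f_n$ integrates to one, $\sup f_n=O(a_n^d)$, and so $\sup(-U_n)\le o(1)$. Now integrate (A.3) against $F$, and use

$$FD_{i-1}=P(m_F/m_{i-1})-1\ge K^*_{i-1}\ge c\Delta(F_{i-1})^2.$$

It follows that $a_n^{-1}\sum_{i\le n}w_i\Delta(F_{i-1})^2\to0$. By Lemma 3.4(b) and the Cauchy-Schwarz inequality, the right side of (A.3) tends to $-U$. □

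*Proof of Lemma 4.2.* Put $a=a_n$ and $v=y-y_{nj}$. By (3.3), the density of $F_{nj}$ is at most $Ca^{\lambda_j}e^{-ca(|v|^2+|z|)}$. Hence $F_{nj}(|v|^2+|z|)\le C/a$. By Taylor's theorem, it remains to show that $|F_{nj}v|\le C/a$.

Restrict the integral to a neighborhood of fixed size that is symmetric in $v$. This changes it by $O(e^{-ca})$. Since $\nabla_yU_n(\theta_{nj})=0$, the values of $U_n$ at $(v,z)$ and $(-v,z)$ differ by at most $C(|v|^3+|v||z|)$. Pairing these points bounds the restricted integral by

$$Ca^{\lambda_j+1}\int(|v|^4+|v|^2|z|)\,e^{-ca(|v|^2+|z|)}\,dv\,dz\le C/a.$$

For (4.1), take $h$ to be $U$ and the components of $y$. □

*Proof of Lemma 4.3.* Write $b,e,W$ for the values at time $n-1$. Let $\tilde p_j$ be the mixture with mixing distribution $F_{n-1,j}$. Put $\tilde m=\sum_j\pi_j\tilde p_j$ and $\psi=m_{n-1}-\tilde m=\sum_jb_j\tilde p_j$. Integrating (1.2) over $B_j$ gives

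$$\ell_{nj}-\ell_{n-1,j}=\log\Big[1+w_n\Big\{\frac{\tilde p_j(X_n)}{m_{n-1}(X_n)}-1\Big\}\Big].\tag{A.4}$$

Therefore

$$W_n-W=w_n\frac{\psi(X_n)}{m_{n-1}(X_n)}+O(w_n^2\Lambda(X_n)^4),\qquad|W_n-W|\le Cw_n(|b|+w_n)\Lambda(X_n)^4.\tag{A.5}$$

Suppose $\|U_{n-1}-U\|_3\le\varepsilon_1$. By Lemma 4.2, $|\tilde p_j-p_{\theta_j}|\le Ce\Lambda m_F$. Since $P(p_{\theta_j}/m_F)=1$ and $\sum_jb_j=0$, we get $P(\psi/\tilde m)=O(|b|e)$. By A2, $P\{\psi^2/(\Lambda m_F)^2\}\ge c|b|^2-Ce^2$. The identity

$$\frac\psi{m_{n-1}}=\frac\psi{\tilde m}-\frac{\psi^2}{\tilde m\,m_{n-1}}$$

then yields

$$\mathsf E_{n-1}(W_n-W)\le-cw_n\min(W,1)+Cw_n(e^2+w_n).\tag{A.6}$$

By Lemmas 4.1 and 3.3, $e_n\to0$ a.s. So, for large $n$,

$$W_n\le W_{n-1}-w_n\{c\min(W_{n-1},1)-o(1)\}+w_n\zeta_n,$$

where the $\zeta_n$ are martingale differences with bounded fourth moments, by (A.5). Fix $\delta\in(0,1)$. If $s$ is large and $W_i>\delta$ for $s<i<n$, then (2.1) gives

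$$W_n\le W_s+\delta-\tfrac12c\delta(a_n-a_s).$$

So $W_n$ returns to $[0,\delta]$ infinitely often, and after a sufficiently late return it stays below $2\delta$. Hence $W_n\to0$.

Inequality (4.2) with $r=1$ is (A.6). For $r\ge2$, use

$$W_n^r\le W^r+rW^{r-1}(W_n-W)+C_r\{W^{r-2}(W_n-W)^2+|W_n-W|^r\}.$$

Take conditional expectations, and apply (A.5), (A.6) and $|b|^2\le CW$. Apart from $W^r-crw_nW^r$, each resulting term is at most $C_rw_nW^{r-s}(e^2+w_n)^s$ for some $s\in[1,r]$. Young's inequality gives (4.2). □

*Proof of Lemma 4.4.* The bound on the increments follows from (A.2) and (A.4). The same equations show that, up to $O(w_n)$, the left side of (4.4) has components $F_{n-1,j}D_{n-1}$ and $\nabla_yD_{n-1}(\theta_j)$. Apply Lemma 4.2 separately to $U$ and to $D_{n-1}+U$. This gives

$$F_{n-1,j}D_{n-1}=D_{n-1}(\theta_j)+O\{|y_{n-1}|^2+a_n^{-1}+\Delta(F_{n-1})e_{n-1}\}.$$

Both $U$ and $\nabla_yU$ vanish at $\theta_j$. So, by Lemma 3.4(b), the vector with components $D_{n-1}(\theta_j)$ and $\nabla_yD_{n-1}(\theta_j)$ equals

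$$-J\eta(F_{n-1})+O(F_{n-1}U+|\eta(F_{n-1})|^2).$$

Now substitute (4.1), and use $|b_{n-1}|^2\le CW_{n-1}$ and $w_n\le C/a_n$. □

*Proof of Lemma 5.3.* Put $\alpha_j=\alpha(B_j)$. Under the prior, the vector $(\Phi(B_j))_j$ is Dirichlet, each $\Phi_j=\Phi(\cdot\,|B_j)$ is a Dirichlet process on $B_j$, and all of these are independent.

By (5.4), the region where $|\Phi(B_j)-\pi_j|>\pi_j/10$ for some $j$ contributes $O(e^{-cn})$. On the remaining region the Dirichlet density is bounded, so integrating the quadratic part of (5.4) gives a factor $O(n^{-(k-1)/2})$. On that region, $\Phi\notin E$ implies that some $\Phi_j$ has no atom of mass greater than $3/4$. Call this event $A_j$. It suffices to prove, for prior expectations,

$$\mathsf Ee^{-cn\Phi_j\hat U}=O(n^{-\alpha_j-\lambda_j}),\qquad\mathsf E(e^{-cn\Phi_j\hat U};A_j)=o(n^{-\alpha_j-\lambda_j}).\tag{A.7}$$

Let $r=d+1$ and $g=\hat U+1/n$. Then

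$$e^{-cn\Phi_j\hat U}\le C(n\Phi_jg)^{-\alpha_j-r}=C'n^{-\alpha_j-r}\int_0^\infty t^r\,t^{\alpha_j-1}e^{-t\Phi_jg}\,dt.$$

Apply (5.2) on $B_j$, noting that its right side is bounded in $n$. The two expectations in (A.7) are then at most $Cn^{-\alpha_j-r}$ times $\tilde{\mathsf E}t^r$ and $\tilde{\mathsf E}(t^r;A_j)$, respectively, where $t\Phi_j\sim\mathcal L_g$ under $\tilde{\mathsf E}$.

Under this law, $t$ is the sum of the Poisson masses $s_1,s_2,\ldots$, and its $i$th cumulant is

$$\kappa_i=\tilde{\mathsf E}\sum_ls_l^i=(i-1)!\int_{B_j}g^{-i}\,d\alpha.$$

By (3.3), $\alpha(B_j\cap\{\hat U\le x\})\le Cx^{\lambda_j}$. Since $r>\lambda_j$, it follows that

$$\kappa_r\le Cn^{r-\lambda_j},\qquad\kappa_i\le Cn^{i-\min(i,\lambda_j)}\log n\quad(i<r).$$

Now $\tilde{\mathsf E}t^r-\kappa_r$ is a sum of products $\prod_b\kappa_{|b|}$, taken over the partitions of $\{1,\ldots,r\}$ into at least two blocks $b$. Every such partition has $\sum_b\min(|b|,\lambda_j)>\lambda_j$. Hence $\tilde{\mathsf E}t^r-\kappa_r=o(n^{r-\lambda_j})$, which gives the first bound in (A.7).

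On $A_j$ we have $\sum_ls_l^r\le\tfrac34t^r$, while $\sum_ls_l^r\le t^r$ always. So $\tilde{\mathsf E}(t^r;A_j)\le4(\tilde{\mathsf E}t^r-\kappa_r)$, which gives the second bound. □
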